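\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\Ss}{(\textbf{S}$_s$)}
\newcommand{\Dg}{(\textbf{D}$_\gamma$)}
\newcommand{\HH}[1]{(\textbf{H#1})}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The minimal penalty for time series model selection\\ without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study penalized likelihood selection among finitely many models for a stationary ergodic time series, with a penalty $\kappa_n=o(n)$ per parameter. The log-likelihood is twice differentiable on a compact box, with integrable derivatives and a summable effect of the initial values. The overfitted models need not be identifiable. We show that the procedure is strongly consistent in all such problems, for almost every parameter at which the true model is regular, if and only if $\kappa_n-\frac12\log n$ is bounded below. The BIC penalty is therefore the smallest universally consistent one, up to an additive constant. If the likelihood has $s\ge2$ derivatives with moments of all orders and the dependence decays at a polynomial rate $\gamma$, the threshold becomes $\log n/(2\min(s,1+\gamma))$. For consistency at every parameter, both thresholds are multiplied by one plus the dimension of the true model. Gaussian affine causal models with covariates and Poisson count models are treated as examples.

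\section{Introduction}\label{sec_intro}

Time series models are commonly chosen by minimizing a penalized contrast. A basic question is how heavy the penalty must be for the true model to be found. The answer is classical when all the competing models are regular. This paper determines the penalty that is needed, in the worst case, when they are only assumed to be smooth.

\medskip

We use the framework of Kengne (2022). One observes $Z_t=(Y_t,X_t)$ for $1\le t\le n$, where $Y$ is the series of interest and $X$ is a process of covariates, possibly absent. Let $\Theta\subset\R^d$ be a box, that is, a product of compact intervals of positive length.
\begin{itemize}
\item A model $m$ is a subset of $\{1,\dots,d\}$, and its dimension $|m|$ is its cardinality.
\item Its parameter set is $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for } i\notin m\}$, assumed non-empty.
\item The collection $\M$ of competing models contains the true model $m^*$, with true parameter $\theta^*\in\Theta(m^*)$.
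\end{itemize}
Let $\wh\Phi_n(\theta)=\sum_{t=1}^n\wh\varphi_t(\theta)$ be the negative conditional log-likelihood and $\wh\theta(m)$ a minimizer of $\wh\Phi_n$ on $\Theta(m)$. The selected model $\wh m$ minimizes
\begin{equation}\label{crit}
\wh C(m)=\wh\Phi_n\big(\wh\theta(m)\big)+\kappa_n|m|,\qquad m\in\M .
\end{equation}
Throughout, $(\kappa_n)$ is deterministic and $0\le\kappa_n=o(n)$. The BIC of Schwarz (1978) corresponds to $\kappa_n=\frac12\log n$.

\medskip

For a general contrast, Kengne (2022) shows that any $\kappa_n\to\infty$ gives weak consistency and that a large enough multiple of $\log\log n$ gives strong consistency. This continues a line of work running from Hannan and Quinn (1979) to Bardet {\it et al.} (2020) and Diop and Kengne (2022). His theorems assume that $\theta^*$ is the only minimizer of the risk and that the information matrix of every model containing $m^*$ is invertible. Overfitting often destroys both properties. It does so when both orders of an ARMA, GARCH or INGARCH model are too large, and when a regime or a hidden unit is superfluous.

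Consistency in such cases has mostly been obtained from the local geometry of particular models. See Hannan (1980) and Dacunha-Castelle and Gassiat (1999) for ARMA models, and Keribin (2000) and Gassiat and van Handel (2013) for mixtures. Watanabe (2009) and Drton and Plummer (2017) deal with analytic models for independent data. For dependent data, Mendes (2026) obtains weak consistency of BIC-type least squares criteria under a local linear representation of the overfitted models, and Fuh and Pang (2026) obtain strong consistency of the BIC in general hidden Markov models under identifiability. Coding or entropy arguments avoid the local geometry but use penalties heavier than the BIC; see Gassiat and Boucheron (2003) and Nguyen and Nguyen (2025).

\medskip

We make no assumption on the geometry of the overfitted models. Under the conditions \HH1--\HH3 of Section 2 (a stationary ergodic series, a correctly specified and twice differentiable likelihood, a summable effect of the initial values), we prove the following.
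\begin{itemize}
\item[(i)] The BIC is strongly consistent for Lebesgue almost every $\theta^*$ at which the true model itself is regular. No mixing condition is needed. Conversely, if $\kappa_n-\frac12\log n$ is not bounded below, there is an infinitely differentiable example in which even weak consistency fails at every interior $\theta^*$. This applies, for instance, to $\kappa_n=\frac12\log n-\log\log\log n$.
\item[(ii)] If the likelihood has $s$ derivatives with moments of all orders and a coupling coefficient decays like $\ell^{-\gamma}$ at lag $\ell$, the critical penalty is
\[
\frac{\log n}{2\min(s,\,1+\gamma)} .
\]
The strength of the dependence plays no role in the regular theory, but it determines the threshold once identifiability is dropped.
\item[(iii)] If consistency is required at every $\theta^*$, both thresholds are multiplied by $|m^*|+1$. If it is required almost everywhere on $b$-dimensional subspaces, they are multiplied by $|m^*|+1-b$. These factors are sharp.
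\end{itemize}
Statement (i) characterizes Schwarz's penalty by a frequentist property, to within $O(1)$. The necessity statements concern the worst case over the class. Our examples are not analytic, and particular models may allow much lighter penalties.

Three earlier ideas are used. Bayes factors are known to be consistent for almost every parameter by a martingale argument (Barron (1985), Dawid (1992); see also Barron {\it et al.} (1998)). A mixture loses $\frac12\log n$ per parameter against most members of a regular family (Rissanen (1986)). A $C^s$ map can be replaced by Taylor polynomials on small cubes, as in Yomdin (1987). We add to these a refinement of the martingale argument that reaches the critical penalty, a way to localize the likelihood under slow mixing, and a class of stationary processes that behave like Bayesian mixtures during rare long episodes.

\medskip

Section 2 contains the assumptions and the two theorems. Sections 3 and 4 apply them to affine causal models and to count time series. The proofs are in Section 5.

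\section{Assumptions and asymptotic results}

\subsection{Assumptions}

For a function $g$ from $\Theta$ to a normed space, $\|g\|_\Theta$ is its supremum norm and $\|g\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha g\|_\Theta$. Derivatives are one-sided on the boundary.

The variables $Y_t$ and $X_t$, $t\in\Z$, take values in Polish spaces, and $\F_t=\sigma(Z_r,\,r\le t)$. The law of $X=(X_t)_{t\in\Z}$ does not depend on the parameter. The models are given by strictly positive probability densities $p_t(\theta,\cdot)$ and $\wh p_t(\theta,\cdot)$ with respect to a $\sigma$-finite measure $\mu$, jointly measurable and continuous in $\theta$. The density $p_t$ is a time-invariant function of $(Z_{t-1},Z_{t-2},\dots)$. Its computable version $\wh p_t$ depends only on $(Z_1,\dots,Z_{t-1})$. Set
\[
\varphi_t(\theta)=-\log p_t(\theta,Y_t),\qquad \wh\varphi_t(\theta)=-\log \wh p_t(\theta,Y_t),\qquad K(\theta)=\E[\varphi_0(\theta)-\varphi_0(\theta^*)].
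\]
We work with a likelihood because it fixes the scale of the contrast, and hence gives a meaning to the constant in the penalty.
\begin{enumerate}
\item[\HH1:] $(Z_t)_{t\in\Z}$ is stationary and ergodic. Given $X$ and $(Y_r)_{r<t}$, the variable $Y_t$ has density $p_t(\theta^*,\cdot)$.
\item[\HH2:] $\varphi_t$ is twice continuously differentiable on $\Theta$, $\E\|\varphi_0\|_{C^2}<\infty$, and
\[
R:=\sum_{t\ge1}\|\wh\varphi_t-\varphi_t\|_\Theta<\infty\quad a.s.
\]
\item[\HH3:] If $m\in\M$, $m\ne m^*$ and $|m|\le|m^*|$, then $K>0$ on $\Theta(m)$.
\end{enumerate}
By Jensen's inequality $K\ge0$, and $K(\theta)=0$ if and only if $\varphi_0(\theta)=\varphi_0(\theta^*)$ $a.s.$ So \HH3 only says that $m^*$ is the unique correct model of smallest dimension. Nothing is assumed about the zeros of $K$ in the larger models.

We call $\theta^*$ \emph{regular} if it is interior to $\Theta(m^*)$, seen as a subset of $\R^{|m^*|}$, and the matrix $(\partial^2K(\theta^*)/\partial\theta_i\partial\theta_j)_{i,j\in m^*}$ is invertible. This concerns the true model alone. In particular, $\theta^*$ may lie on the boundary of the larger models.

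\medskip

The next two assumptions quantify smoothness and dependence. Let $\psi_t(\theta)=\sqrt{p_t(\theta,\cdot)}\in L^2(\mu)$, let $s\ge2$ be an integer and let $\gamma>0$.
\begin{enumerate}
\item[\Ss:] The map $\psi_t:\Theta\to L^2(\mu)$ is $s$ times continuously differentiable, and $W_t:=\|\psi_t\|_{C^s}+\|\partial\varphi_t/\partial\theta\|_\Theta$ has finite moments of all orders.
\item[\Dg:] There is a constant $C$ with the following property. For each $\ell\ge1$ one can construct a copy $(\psi'_t)_{\ell<t\le2\ell}$ of $(\psi_t)_{\ell<t\le2\ell}$, independent of $\F_0$, such that
\[
\E\min\Big(1,\sum_{t=\ell+1}^{2\ell}\|\psi_t-\psi_t'\|_\Theta\Big)\le C\ell^{-\gamma}.
\]
\end{enumerate}
By the coupling lemma of Berbee (1979), \Dg\ holds if $p_t$ involves finitely many lags and $Z$ is $\beta$-mixing with $\beta(\ell)=O(\ell^{-\gamma})$. Sections 3 and 4 give examples with infinite memory.

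\medskip

A finite measure $\nu$ on $\Theta(m^*)$ is said to have \emph{exponent} $b\in[0,|m^*|]$ if every ball of radius $r$ has $\nu$-measure at most $Cr^b$. The two main cases are the following.
\begin{itemize}
\item Lebesgue measure has exponent $b=|m^*|$.
\item Every Dirac mass has exponent $b=0$, so the results for $b=0$ hold at \emph{every} $\theta^*$.
\end{itemize}

\subsection{Asymptotic results}

Write
\[
\wh G_n(m)=\wh\Phi_n\big(\wh\theta(m^*)\big)-\wh\Phi_n\big(\wh\theta(m)\big),\qquad q=|m^*|+1-b .
\]
Thus $q=1$ for Lebesgue measure and $q=|m^*|+1$ for a Dirac mass.

Let $0\le b\le k^*$ be integers. A \emph{counterexample of type $(k^*,b)$} for $(\kappa_n)$ is a family of densities without covariates, with $\Theta=[-1,1]^{k^*+1}$, $m^*=\{1,\dots,k^*\}$ and $\M=\{m^*,\{1,\dots,k^*+1\}\}$, which has two properties. First, every $\theta^*\in(-1,1)^{k^*}\times\{0\}$ is the true parameter of a $\beta$-mixing process satisfying \HH1--\HH3, and is regular. Second,
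\[
\liminf_{n\to\infty}P(\wh m=m^*)=0\qquad\text{for every }\theta^*\in(-1,1)^b\times\{0\}^{k^*+1-b}.
\]

\begin{thm}\label{th1}
\begin{enumerate}
\item Let $\nu$ have exponent $b$. There is a $\nu$-null set $\mathcal N\subset\Theta(m^*)$, depending only on $\nu$, the models and the law of $X$, with the following property. Assume that \HH1--\HH3 hold, that $\theta^*\notin\mathcal N$ and, if $b>0$, that $\theta^*$ is regular. Then for every $m\in\M$ with $|m|>|m^*|$,
\begin{equation}\label{main1}
\wh G_n(m)-\frac{|m|-b}{2}\log n\longrightarrow-\infty\quad a.s.
\end{equation}
Consequently $\wh m\to m^*$ $a.s.$ provided that
\begin{equation}\label{pen1}
\liminf_{n\to\infty}\Big(\kappa_n-\frac q2\log n\Big)>-\infty .
\end{equation}
\item Let $0\le b\le k^*$ be integers and $q=k^*+1-b$. If (\ref{pen1}) fails, there is a counterexample of type $(k^*,b)$ that satisfies \Ss\ for every $s$.
\end{enumerate}
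\end{thm}

For Lebesgue measure, (\ref{pen1}) says that the penalty is at least that of the BIC, up to a constant. Part 2 with $b<k^*$ shows that the null set cannot be dispensed with: the BIC may fail on a whole hyperplane of $\Theta(m^*)$. The second theorem shows how much is gained from a rate of dependence.

\begin{thm}\label{th2}
Let $s\ge2$ be an integer, $\gamma>0$ and $\sigma=\min(s,1+\gamma)$.
\begin{enumerate}
\item Under the assumptions of part 1 of Theorem \ref{th1}, with the same set $\mathcal N$, suppose that \Ss\ and \Dg\ hold. Then for every $m\in\M$ with $|m|>|m^*|$,
\begin{equation}\label{main2}
\limsup_{n\to\infty}\frac{\wh G_n(m)}{\log n}\le\frac{|m|-b}{2\sigma}\quad a.s.
\end{equation}
Consequently $\wh m\to m^*$ $a.s.$ provided that $\liminf\kappa_n/\log n>q/(2\sigma)$.
\item Let $0\le b\le k^*$ be integers and $q=k^*+1-b$. If $\liminf\kappa_n/\log n<q/(2\sigma)$, there is a counterexample of type $(k^*,b)$ that satisfies \Ss\ and \Dg.
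\end{enumerate}
\end{thm}

\begin{rmrk}
\begin{enumerate}
\item Take $b=0$. Under \HH1--\HH3, \Ss\ and \Dg, the BIC is strongly consistent at every $\theta^*$, regular or not, when $\min(s,1+\gamma)>|m^*|+1$. It can fail when $\min(s,1+\gamma)<|m^*|+1$.
\item No polynomial rate of dependence makes the Hannan--Quinn penalty consistent over the whole class.
\item Theorem \ref{th2} does not decide the case $\liminf\kappa_n/\log n=q/(2\sigma)$.
\end{enumerate}
\end{rmrk}

\section{Application to affine causal models with exogenous covariates}\label{sec_AC}

Consider the class studied by Diop and Kengne (2022),
\begin{equation}\label{ACX}
Y_t=M_{\theta^*}(Z_{t-1},Z_{t-2},\dots)\,\xi_t+f_{\theta^*}(Z_{t-1},Z_{t-2},\dots).
\end{equation}
We assume that $Z$ is stationary and ergodic, that $\xi_t$ is standard Gaussian and independent of $(X,(Y_r)_{r<t})$, and that $M_\theta$ is bounded below by a positive constant. Then $p_t(\theta,\cdot)$ is a Gaussian density, and $\wh p_t$ is obtained by replacing the unobserved values by zero. Fix an integer $s\ge2$ and a real $a>2$. We use one condition on a function $g_\theta(z_1,z_2,\dots)$ and one on the process.
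\begin{enumerate}
\item[(\textbf{L}):] $g_\theta$ is of class $C^s$ in $\theta$, and $\|g(z)-g(z')\|_{C^s}\le\sum_{k\ge1}\alpha_k\|z_k-z'_k\|$ with $\alpha_k=O(k^{-a})$.
\item[(\textbf{W}):] $Z_0$ has moments of all orders, and there is a copy $Z'$ of $Z$, independent of $\F_0$, with $\E\|Z_t-Z_t'\|=O(t^{1-a})$ as $t\to\infty$.
\end{enumerate}
Couplings of this kind are derived from contraction conditions in Doukhan and Wintenberger (2008).

\begin{cor}\label{cor_AC}
Assume \HH3, and (\textbf{L}) for $f_\theta$ and $M_\theta$.
\begin{enumerate}
\item If $\E\|Z_0\|^4<\infty$, part 1 of Theorem \ref{th1} applies. In particular, the BIC is strongly consistent if $\theta^*$ is regular and lies outside a Lebesgue null set.
\item If (\textbf{W}) holds, part 1 of Theorem \ref{th2} applies with $\sigma=\min(s,a-1)$.
\end{enumerate}
\end{cor}

\noindent Let us verify the assumptions. \HH1 is immediate. Put
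\[
V_t=1+\|Z_t\|+\sum_{k\ge1}\alpha_k\|Z_{t-k}\|,\qquad V_t'=\sum_{k\ge t}\alpha_k\|Z_{t-k}\| .
\]
(i) Up to a constant, $\varphi_t=(Y_t-f_\theta)^2/(2M_\theta^2)+\log M_\theta$. Hence $\|\varphi_t\|_{C^2}\le CV_t^4$ and $\|\wh\varphi_t-\varphi_t\|_\Theta\le CV_t^2V_t'$. By H\"older's inequality the last variable has expectation $O(t^{1-a})$, which is summable. This gives \HH2.

\smallskip
\noindent(ii) The square root of the $\mathcal N(f,M^2)$ density, as an $L^2$-valued function of $(f,M)$, has bounded derivatives of every order when $M$ is bounded below. So $W_t$ is bounded by a polynomial in $V_t$, and (\textbf{W}) gives \Ss. Compute $\psi'_t$ from $Z'$. Splitting the sum at $k=t/2$,
\[
\E\|\psi_t-\psi'_t\|_\Theta\le C\sum_{k\ge1}\alpha_k\E\|Z_{t-k}-Z'_{t-k}\|=O(t^{1-a}).
\]
This gives \Dg\ with $\gamma=a-2$.

\begin{rmrk}
Part 1 imposes no dynamics and no mixing on the covariates. It also holds for ARCH-type models, where $f_\theta=0$ and $M_\theta^2$ satisfies (\textbf{L}) as a function of $(y_k^2,x_k)_{k\ge1}$, provided that $\E Y_0^6+\E\|X_0\|^3<\infty$. Indeed, with $V_t$ and $V'_t$ built from $(Y^2,X)$, the bounds in (i) become $CV_t^3$ and $CV_tV_t'$. Common factors in overfitted ARMAX and GARCH-X models are therefore allowed, as are coefficients on the boundary.
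\end{rmrk}

\section{Application to observation-driven multivariate count time series}

Let $Y$ be a stationary ergodic count process with $d_y$ coordinates. Assume that, given $\F_{t-1}$, the coordinates of $Y_t$ are independent Poisson variables with mean vector $f_{\theta^*}(Y_{t-1},Y_{t-2},\dots)$. The coordinates of $f_\theta$ are bounded below by a positive constant. The contrast is the Poisson one, with unobserved values replaced by zero.

\begin{cor}\label{cor_OD}
Assume \HH3, and (\textbf{L}) for $f_\theta$. If $\E\|Y_0\|^3<\infty$, part 1 of Theorem \ref{th1} applies. If (\textbf{W}) holds, part 1 of Theorem \ref{th2} applies with $\sigma=\min(s,a-1)$.
\end{cor}

\noindent Here $\|\varphi_t\|_{C^2}\le CV_t^3$ and $\|\wh\varphi_t-\varphi_t\|_\Theta\le CV_tV_t'$, which gives \HH2. The derivatives of the Poisson log-density with respect to its mean $f$ are $y/f-1$ and constant multiples of $y/f^j$, $j\ge2$. Their moments stay bounded when $f$ is bounded below. So the square root of the density has bounded $L^2$-derivatives of every order, and step (ii) of Section \ref{sec_AC} applies unchanged.

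\begin{rmrk}
Suppose that the conditional marginals are Poisson but arbitrarily dependent, so that the contrast is only a quasi-likelihood. For $b=0$, Steps 1--4 of the proof of Theorem \ref{th2} use only the conditional density of the observation given $\F_{t-1}$. They apply to each coordinate separately. Adding the $d_y$ bounds shows that, under \HH3, (\textbf{L}) and (\textbf{W}), the procedure is strongly consistent at every $\theta^*$ when $\liminf\kappa_n/\log n>d_y(|m^*|+1)/(2\min(s,a-1))$.
\end{rmrk}

\section{Proofs of the main results}

The letters $C$ and $c$ denote positive deterministic constants, which may change from line to line and do not depend on the sample size. We write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$. We often use Ville's inequality: a non-negative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. Set
\[
L_n(\theta)=\sum_{t=1}^n\big(\varphi_t(\theta^*)-\varphi_t(\theta)\big),\qquad \Lambda_n(m)=\max_{\Theta(m)}L_n .
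\]
Then $\Lambda_n(m^*)\ge0$ and
\begin{equation}\label{basic}
\wh C(m)-\wh C(m^*)=\kappa_n(|m|-|m^*|)-\wh G_n(m),\qquad
\big|\wh G_n(m)-\Lambda_n(m)+\Lambda_n(m^*)\big|\le2R .
\end{equation}
By the ergodic theorem in the separable Banach space $C^2(\Theta)$,
\begin{equation}\label{ulln}
\|L_n/n+K\|_{C^2}\longrightarrow0\quad a.s.
\end{equation}
In view of \HH3 and $\kappa_n=o(n)$, a model $m\ne m^*$ with $|m|\le|m^*|$ is $a.s.$ selected only finitely often. If $|m|>|m^*|$, then $|m|-b\le q(|m|-|m^*|)$. So the two consistency statements follow from (\ref{basic}) together with (\ref{main1}) and (\ref{main2}) respectively.

\subsection{Proof of Theorem \ref{th1}}

\noindent 1. Let $\pi_m$ be the sum of the Lebesgue measures on the faces of all dimensions of the box $\Theta(m)$. The box itself counts as a face, and each vertex has mass one. Define
\[
A_n(m)=\Big\{\theta\in\Theta(m):\ \wh\Phi_n(\theta)\le\wh\Phi_n\big(\wh\theta(m^*)\big)-\tfrac14\log n\Big\}.
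\]
This set is a function of the data and does not involve $\theta^*$. The following lemma is proved below.

\begin{lem}\label{lem_mix}
There is a $\nu$-null set $\mathcal N$ such that, under the assumptions of part 1 of Theorem \ref{th1}, the following holds for some compact set $B\subset\Theta(m^*)$. With $\Lambda_n^B=\max_BL_n$, almost surely, for every $m\in\M$,
\begin{equation}\label{mix}
\int e^{L_n}d\pi_m=O\big(n^{-b/2}e^{\Lambda_n^B}\big),\qquad
\int_{A_n(m)}e^{L_n}d\pi_m=o\big(n^{-b/2}e^{\Lambda_n^B}\big).
\end{equation}
If moreover $b>0$ and \Ss\ holds, then $\Lambda_n^B=O_P(1)$.
\end{lem}

Fix $m$ with $|m|>|m^*|$, and an outcome for which $R<\infty$ and (\ref{ulln}) and (\ref{mix}) hold. A maximizer $\theta_n$ of $L_n$ on $\Theta(m)$ lies in the relative interior of some face, and the derivatives of $L_n$ along that face vanish at $\theta_n$. Let $B_n$ be the set of points of this face within distance $n^{-1/2}$ of $\theta_n$. By (\ref{ulln}) and Taylor's formula, for large $n$,
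\[
L_n\ge\Lambda_n(m)-C\ \text{ on }B_n,\qquad \pi_m(B_n)\ge cn^{-|m|/2}.
\]
Suppose that (\ref{main1}) fails at this outcome. By (\ref{basic}), there is $x\in\R$ such that, for infinitely many $n$,
\[
\Lambda_n(m)\ge\Lambda_n(m^*)+\frac{|m|-b}2\log n-x .
\]
Since $|m|-b\ge1$, we have $B_n\subset A_n(m)$ for all large such $n$. For these $n$,
\[
\int_{A_n(m)}e^{L_n}d\pi_m\ge cn^{-|m|/2}e^{\Lambda_n(m)}\ge ce^{-x}n^{-b/2}e^{\Lambda_n(m^*)} .
\]
As $\Lambda_n(m^*)\ge\Lambda_n^B$, this contradicts (\ref{mix}). The first part is proved.

\medskip

\noindent 2. An \emph{auxiliary model} will mean a $\beta$-mixing process without covariates, with densities indexed by $u\in[-1,1]^q$, such that \HH1 and \HH2 hold with true parameter $0$ and $p_t(u,\cdot)=p_t(0,\cdot)$ for $u\notin[\frac12,1]^q$. We denote by $\Lambda_n^0$ the maximum of its log-likelihood ratio $L_n$ over $[\frac12,1]^q$.

\begin{lem}\label{lem_epi}
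Let $q\ge1$ be an integer and $\gamma\ge0$. There are constants $(C_k)_{k\ge1}$ with the following property. For every increasing sequence of integers $n_k\ge C_k$, there is an auxiliary model that satisfies \Ss\ for all $s$, satisfies \Dg\ if $\gamma>0$, and has
\[
P\Big(\Lambda^0_{n_k}\ge\frac{q}{2(1+\gamma)}\log n_k-C_k\Big)\longrightarrow1\qquad(k\to\infty).
\]
\end{lem}

Apply the lemma with $\gamma=0$. The constants $C_k$ are fixed before the sequence $(n_k)$. Since (\ref{pen1}) fails, we can therefore choose $n_k$ with $\frac q2\log n_k-\kappa_{n_k}\ge C_k+k$. Then
\begin{equation}\label{gain}
\Lambda_{n_k}^0-\kappa_{n_k}\longrightarrow\infty\quad\text{in probability}.
\end{equation}

Any auxiliary model satisfying (\ref{gain}) yields a counterexample of type $(k^*,b)$, as follows. Let $d=k^*+1$ and $u=(\theta_{b+1},\dots,\theta_d)$. Take a smooth function $\zeta:[-1,1]\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on $[\frac12,1]$. An observation consists of an observation of the auxiliary model with parameter $u$, together with $k^*$ further independent signs $\pm1$. The $i$th sign has mean $\theta_i/2$ if $i\le b$, and mean $\zeta(\theta_d)\theta_i/2$ if $b<i\le k^*$.

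On $\Theta(m^*)$ we have $\theta_d=0$. There the auxiliary factor does not depend on $\theta$, and the signs have means $\theta_i/2$. Hence \HH1--\HH3 hold, the process is $\beta$-mixing, and every interior $\theta^*$ is regular. The conditions \Ss\ and \Dg\ are inherited from the auxiliary model. Moreover $\Lambda_n(m^*)=O_P(1)$, since it is at most a sum of $k^*$ binomial log-likelihood ratio statistics.

Let $\theta^*\in(-1,1)^b\times\{0\}^q$. At the points $(\theta_1^*,\dots,\theta_b^*,u)$ with $u\in[\frac12,1]^q$, the $k^*$ signs have their true law. So the full model $m$ has $\Lambda_n(m)\ge\Lambda_n^0$. By (\ref{basic}) and (\ref{gain}), $\wh C(m)-\wh C(m^*)\to-\infty$ in probability along $(n_k)$. \fin

\noindent{\bf Proof of Lemma \ref{lem_mix}.}

\noindent\emph{(i) The laws generated by $\wh p_t$.} Let $\mathbf Z$ be the Polish space of trajectories $z=(y_t,x_t)_{t\ge1}$. Let $\mathcal G_n$ be generated by all the $x_t$ and by $y_1,\dots,y_n$. Define a law $\wh P_\theta$ on $\mathbf Z$ by drawing the covariates from their law $P_X$, and then each $y_t$ from $\wh p_t(\theta,\cdot)$. On $\mathcal G_n$ it has the positive density $e^{-\wh\Phi_n(\theta)}$ with respect to $P_X\otimes\mu^{\otimes n}$.

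Given $X$ and $(Y_r)_{r\le0}$, the density of $(Y_1,\dots,Y_n)$ is $\exp(-\sum_{t=1}^n\varphi_t(\theta^*))$. Hence, for $x>0$ and $A\in\mathcal G_n$,
\[
P\big((Z_t)_{t\ge1}\in A,\ R\le x\big)\le e^x\wh P_{\theta^*}(A).
\]
By the monotone class theorem this holds for all Borel sets $A$. Since $R<\infty$ $a.s.$, the law of the data is absolutely continuous with respect to $\wh P_{\theta^*}$.

\smallskip
\noindent\emph{(ii) Two Bayes factors.} Fix $m$ and a compact set $B\subset\Theta(m^*)$ with $\nu(B)>0$. Put $\bar P=\int_B\wh P_\theta\,\nu(d\theta)$ and
\[
F_n=\frac{\int e^{-\wh\Phi_n}d\pi_m}{\int_Be^{-\wh\Phi_n}d\nu},\qquad
F_n'=\frac{\int_{A_n(m)}e^{-\wh\Phi_n}d\pi_m}{\int_Be^{-\wh\Phi_n}d\nu}.
\]
We claim that, for $\bar P$-almost every $z$,
\begin{equation}\label{claim}
\sup_nF_n<\infty,\quad\text{and}\quad F_n'\to0\ \text{ if no $\theta$ belongs to infinitely many }A_n(m).
\end{equation}
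The first assertion holds because $(F_n)$ is a non-negative $\bar P$-martingale.

For the second, let $Q(d\theta,dz)=\pi_m(d\theta)\wh P_\theta(dz)$. Let $E_N$ be the Borel set of pairs $(\theta,z)$ such that $\theta\in A_n(m)$ for some $n\ge N$, and let $E_\infty=\bigcap_NE_N$. By inner regularity, the restriction of $Q$ to $E_\infty$ is carried by a $\sigma$-compact subset of $E_\infty$. Let $\Pi\subset\mathbf Z$ be the projection of that subset. It is a Borel set, and for each $z\in\Pi$ some $\theta$ belongs to infinitely many $A_n(m)$. It is therefore enough to show that $F_n'\to0$ almost everywhere on $\Pi^c$.

Let $Q_N$ be the $z$-marginal of the restriction of $Q$ to $E_N$. Then $Q_N(\Pi^c)\to0$. For $n\ge N$, the density of $Q_N$ with respect to $\bar P$ on $\mathcal G_n$ is at least $F_n'$, because $A_n(m)$ is determined by $\mathcal G_n$. As $n\to\infty$, these densities converge $\bar P$-almost everywhere to the density of the absolutely continuous part of $Q_N$ (Durrett (2019), Section 4.3). Thus
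\[
\int_{\Pi^c}\limsup_{n\to\infty}F_n'\,d\bar P\le Q_N(\Pi^c)\qquad\text{for every }N,
\]
and (\ref{claim}) follows.

A $\bar P$-null set is $\wh P_\theta$-null for $\nu$-almost every $\theta\in B$. Let $m$ range over $\M$, and let $B$ range over the intersections of $\Theta(m^*)$ with closed balls of rational centre and radius such that $\nu(B)>0$. Define $\mathcal N$ as the union of the corresponding exceptional sets of parameters and of the complement of the support of $\nu$. By (i), if $\theta^*\notin\mathcal N$, the data $a.s.$ satisfy (\ref{claim}) for every $m$ and every such $B$ containing $\theta^*$.

\smallskip
\noindent\emph{(iii) The condition in (\ref{claim}) holds.} If $\theta\in A_n(m)$, then $L_n(\theta)\ge\frac14\log n-2R$. Almost surely, $L_n(\theta)\to-\infty$ for all $\theta$ with $K(\theta)>0$, by (\ref{ulln}). Almost surely, every $L_n$ vanishes on a countable dense subset of $\{K=0\}$, and hence on all of $\{K=0\}$. So $a.s.$ no $\theta$ belongs to infinitely many $A_n(m)$. Since $R<\infty$, the two integrals in (\ref{mix}) are $O(I_n)$ and $o(I_n)$ respectively, where $I_n=\int_Be^{L_n}d\nu$.

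\smallskip
\noindent\emph{(iv) The bound on $I_n$.} If $b=0$, take $B=\Theta(m^*)$ and use $I_n\le\nu(B)e^{\Lambda_n^B}$. If $b>0$, then $\theta^*$ is regular. Choose a rational ball $B\subset\Theta(m^*)$, with $\theta^*$ in its interior, on which the Hessian of $K$ in the coordinates $m^*$ is positive definite. By (\ref{ulln}), for large $n$ the eigenvalues of the Hessian of $L_n$ on $B$ are at most $-2cn$. If $\widetilde\theta_n$ maximizes $L_n$ on $B$, it follows that $L_n(\theta)\le\Lambda_n^B-cn\|\theta-\widetilde\theta_n\|^2$ on $B$. Hence
\[
I_n\le e^{\Lambda_n^B}\sum_{j\ge0}e^{-cj^2}\,C\Big(\frac{j+1}{\sqrt n}\Big)^b\le Cn^{-b/2}e^{\Lambda_n^B},
\]
which proves (\ref{mix}).

The same concavity gives $0\le\Lambda_n^B\le\|\nabla L_n(\theta^*)\|^2/(4cn)$ for large $n$, where $\nabla$ is the gradient in the coordinates $m^*$. We have $\E_{t-1}[\varphi_t(\theta)-\varphi_t(\theta^*)]\ge0$ for each $\theta$. Since $\theta^*$ is interior, dominated convergence gives $\E_{t-1}\nabla\varphi_t(\theta^*)=0$. Under \Ss\ these martingale differences are square integrable, so $\E\|\nabla L_n(\theta^*)\|^2\le Cn$. Thus $\Lambda_n^B=O_P(1)$. \fin

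\noindent{\bf Proof of Lemma \ref{lem_epi}.}

\noindent The process will contain rare long episodes, each governed by a hidden random vector. The true conditional density has to learn this vector during the episode, while some member of the parametric family knows it from the start.

\smallskip
\noindent\emph{(i) Choices that do not depend on $(n_k)$.} Assign to each integer $j\ge1$ a level $k(j)$, so that exactly $k$ integers have level $k$. Take pairwise disjoint closed cubes $Q_j\subset[\frac12,1]^q$. Take smooth functions $\chi_j:\R^q\to[0,1]$, supported in $Q_j$ and equal to $1$ on a smaller cube $Q'_j$. Take smooth maps $w_j:\R^q\to[-1,1]^q$ with $w_j(Q'_j)=[-1,1]^q$. Finally, choose $a_j>0$ so small that
\begin{equation}\label{aj}
a_j\big(1+\|\chi_j\|_{C^j}+\|\chi_jw_j\|_{C^j}\big)\le2^{-j-1}.
\end{equation}

\smallskip
\noindent\emph{(ii) The process.} We require $C_k\ge2^j$ for all $j$ of level $k$. Put
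\[
\rho_j=1/n_{k(j)},\qquad \ell_j=\big\lfloor(2^{-j}n_{k(j)})^{1/(1+\gamma)}\big\rfloor .
\]
Then $1\le\ell_j\le n_{k(j)}/2$ and $\sum_j\rho_j\ell_j^{1+\gamma}\le1$.

The observation is $Y_t=(\tau_{t,j},\epsilon_{t,j})_{j\ge1}$, with $\tau_{t,j}\in\{0,1\}$ and $\epsilon_{t,j}\in\{-1,1\}^q$. (It can be encoded as one real number.) The components $j$ are independent processes, defined as follows. The triggers $\tau_{t,j}$, $t\in\Z$, are independent Bernoulli variables with mean $\rho_j$. We say that time $t$ belongs to the episode opened at $r$ if $r$ is the last time strictly before $t$ with $\tau_{r,j}=1$, and $t-r\le\ell_j$. Let $U_{r,j}$, $r\in\Z$, be unobserved independent vectors, uniform on $[-1,1]^q$ and independent of the triggers. Given the triggers and these vectors, all the signs are independent. The vector $\epsilon_{t,j}$ has mean $a_jU_{r,j}$ if $t$ belongs to the episode opened at $r$, and mean $0$ if $t$ belongs to no episode.

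Generating the signs from independent uniform variables represents $Y$ as a causal, time-invariant function of an i.i.d.\ sequence. So $Y$ is stationary and ergodic.

\smallskip
\noindent\emph{(iii) The densities.} If $t$ belongs to the episode of component $j$ opened at $r$, let $\bar U_{t,j}$ be the posterior mean of $U_{r,j}$ given $\epsilon_{r+1,j},\dots,\epsilon_{t-1,j}$, and set
\[
v_{t,j}(u)=a_j\big[(1-\chi_j(u))\bar U_{t,j}+\chi_j(u)w_j(u)\big].
\]
Outside the episodes set $v_{t,j}=0$. Let $\mu$ be the product probability under which the triggers have means $\rho_j$ and the signs are fair. For $y=(\tau_j,\epsilon_j)_{j\ge1}$ define
\[
p_t(u,y)=\prod_{j\ge1}\prod_{i=1}^q\big(1+v_{t,j,i}(u)\,\epsilon_{j,i}\big).
\]
The coordinates of the hidden vectors remain independent given $\F_{t-1}$. So $p_t(u,\cdot)$ is the true conditional density whenever all $\chi_j(u)$ vanish, in particular for $u\notin[\frac12,1]^q$. By (\ref{aj}), for every $s$ the function $\log p_t(\cdot,y)$ has a $C^s$ norm bounded by a deterministic constant. This gives \Ss\ and the moment condition in \HH2.

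Define $\wh p_t$ by the same formulas, ignoring the triggers at times $r\le0$. Since $\sum_j\rho_j\ell_j<\infty$, almost surely only finitely many episodes opened at such times reach time $1$. Thus $\wh\varphi_t=\varphi_t$ for all large $t$, and $R<\infty$.

\smallskip
\noindent\emph{(iv) Dependence.} Replace the underlying i.i.d.\ variables at times $r\le0$ by independent copies. This produces a copy $(Y'_t,\psi'_t)$ of the process that is independent of $\F_0$. The two processes coincide at all times $t>\ell$, unless one of them has a trigger in $(-\ell_j,0]$ in a component with $\ell_j>\ell$. The probability of this event is at most $2\sum_{j:\ell_j>\ell}\rho_j\ell_j$. This bound tends to zero and is at most $2\ell^{-\gamma}$. So $Y$ is $\beta$-mixing, and \Dg\ holds if $\gamma>0$.

\smallskip
\noindent\emph{(v) The gain in one episode.} Let $U$ be uniform on $[-1,1]$. Given $U$, let $\epsilon$ consist of $\ell$ independent signs with mean $aU$, where $0<a<1$. Denote its probability function by $g_U$ and set $\bar g=\frac12\int_{-1}^1g_x\,dx$. Let $\wh U$ be the average of the signs divided by $a$, and let $\delta=2/(a\sqrt\ell)$. Chebyshev's inequality gives $P(|\wh U-U|>\delta)\le1/4$. Moreover,
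\[
P\Big(|\wh U-U|\le\delta,\ g_U(\epsilon)\le\frac{\bar g(\epsilon)}{4\delta}\Big)
\le\sum_\epsilon\frac12\cdot2\delta\cdot\frac{\bar g(\epsilon)}{4\delta}=\frac14 .
\]
Therefore
\begin{equation}\label{epi}
P\big(g_U(\epsilon)/\bar g(\epsilon)\ge a\sqrt\ell/8\big)\ge1/2 .
\end{equation}

Let $j$ have level $k$ and write $n=n_k$. Consider the event that component $j$ has exactly one trigger in $[1-\ell_j,n]$, and that its time $r$ lies in $[1,n-\ell_j]$. The probability of this event is at least $\frac12(1-1/n)^{2n}\ge2^{-5}$. On it, the sample contains one complete episode of component $j$ and meets no other. Take $u\in Q_j'$ with $w_j(u)=U_{r,j}$. The other components contribute nothing to $L_n(u)$, because the cubes are disjoint. So $e^{L_n(u)}$ is a product of $q$ independent ratios of the form (\ref{epi}). It follows that
\[
P\Big(\max_{Q_j'}L_n\ge q\log\big(a_j\sqrt{\ell_j}/8\big)\Big)\ge2^{-q-5}.
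\]
These events are independent for the $k$ indices of level $k$, so at least one occurs with probability tending to one. Finally, $\log\ell_j\ge(1+\gamma)^{-1}\log n_k-(j+1)\log2$, and $a_j$ does not depend on $(n_k)$. This gives the stated bound with constants $C_k$ that do not depend on $(n_k)$. \fin

\subsection{Proof of Theorem \ref{th2}}

\noindent 1. Fix $m$ with $k:=|m|>|m^*|$. By (\ref{basic}) it suffices to prove (\ref{main2}) with $\Lambda_n(m)$ in place of $\wh G_n(m)$. Fix $\eta>0$ with $1/\sigma+\eta<1$. Let $N$ run through the large powers of two, and set
\[
\ell=\lceil N^{1/\sigma+\eta}\rceil,\qquad J=\lfloor N/\ell\rfloor,\qquad h=N^{-2\eta}\ell^{-1/2},\qquad \lambda=\log N .
\]
Then $2N\le3J\ell\le3N$. Because $\sigma\le1+\gamma$ and $\sigma\le s$,
\begin{equation}\label{scales}
J\ell^{-\gamma}\le N^{-\eta},\qquad h^s\le N^{-1/2-2\eta}.
\end{equation}
Partition $\Theta(m)$ into boxes, called cells, with sides between $h/2$ and $h$. Let $\Gamma$ be an $N^{-2}$-net of $\Theta(m)$ with at most $CN^{2k}$ points. Define the conditional Hellinger distances
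\[
d_t(\theta,\theta')=\|\psi_t(\theta)-\psi_t(\theta')\|_{L^2(\mu)},\qquad
H_n(\theta,\theta')=\Big(\sum_{t=1}^nd_t(\theta,\theta')^2\Big)^{1/2}.
\]
Both $d_t$ and $H_t$ are $\F_{t-1}$-measurable.

Call an event \emph{likely} if its complement has probability $O(N^{-\eta})$. By the Borel--Cantelli lemma, a likely event $a.s.$ occurs for all large $N$. In Steps 1--4 we work on the intersection of finitely many likely events. The first, given by \Ss, is
\begin{equation}\label{E1}
W_t\le N^\eta\qquad\text{for }1\le t\le3N .
\end{equation}
The plan is to show that, in each cell, the likelihood needs to be examined at only $\lambda^{O(1)}$ deterministic points, and then to count the cells that matter.

\medskip
\noindent\emph{Step 1: a deterministic distance.} For $\theta,\theta'\in\Theta$ and $i\ge1$ put
\[
S_i(\theta,\theta')=\min\Big(1,\sum_{t=(i-1)\ell+1}^{i\ell}d_t(\theta,\theta')^2\Big),\qquad
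r(\theta,\theta')=\big(J\,\E S_1(\theta,\theta')\big)^{1/2}.
\]
Since $\sqrt{S_1}=\min(1,H_\ell)$, the function $r$ is a pseudometric. We show that it is likely that, for all $\theta,\theta'\in\Gamma\cup\{\theta^*\}$,
\begin{equation}\label{E2}
r(\theta,\theta')^2\le2H_N(\theta,\theta')^2+C\lambda,\qquad
\sum_{i\le3J}S_i(\theta,\theta')\le6\,r(\theta,\theta')^2+C\lambda .
\end{equation}

Let $\bar S_i=\E[S_i\mid\F_{(i-2)\ell}]$. By stationarity, \Dg\ provides a copy $(\psi'_t)$ of the $i$th block that is independent of $\F_{(i-2)\ell}$. Since $d_t\le\sqrt2$, replacing $\psi$ by $\psi'$ changes $S_i$ by at most $\min(1,6\sum_t\|\psi_t-\psi_t'\|_\Theta)$. Let $\Delta_i$ be the conditional expectation of this bound given $\F_{(i-2)\ell}$. Then $|\bar S_i-\E S_1|\le\Delta_i$, where $\Delta_i$ does not depend on $(\theta,\theta')$ and $\E\Delta_i\le C\ell^{-\gamma}$. By (\ref{scales}) and Markov's inequality, it is likely that $\sum_{i\le3J}\Delta_i\le1$.

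For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum_i(S_i-2\bar S_i)$ and $\exp\sum_i(\bar S_i/2-S_i)$ are supermartingales when the sums are restricted to even indices, and also when they are restricted to odd indices. Apply Ville's inequality and a union bound over the polynomially many pairs. It is likely that, for all pairs,
\[
\sum_{i\le J}\bar S_i\le2\sum_{i\le J}S_i+C\lambda,\qquad
\sum_{i\le3J}S_i\le2\sum_{i\le3J}\bar S_i+C\lambda .
\]
Since $\sum_{i\le J}S_i\le H_N^2$, this proves (\ref{E2}).

\medskip
\noindent\emph{Step 2: localization.} We have $\E_{t-1}e^{(\varphi_t(\theta^*)-\varphi_t(\theta))/2}=1-d_t(\theta,\theta^*)^2/2$. Hence $\exp\frac12\big(L_n(\theta)+H_n(\theta,\theta^*)^2\big)$ is a supermartingale, and it is likely that
\begin{equation}\label{E3}
L_n(\theta)+H_n(\theta,\theta^*)^2\le C\lambda\qquad\text{for all }n\ge1\text{ and }\theta\in\Gamma .
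\end{equation}
By (\ref{E2}) and (\ref{E3}), there is a constant $C_0$ such that every $\theta\in\Gamma$ with $L_n(\theta)\ge0$ for some $n\ge N$ belongs to the deterministic set
\[
T=\{\theta\in\Gamma:\ r(\theta,\theta^*)^2\le C_0\lambda\}.
\]
Let $\theta,\theta'\in T$ lie in the same cell. By (\ref{E1}), the sum of $d_t(\theta,\theta')^2$ over any of the first $3J$ blocks is at most $C\ell N^{2\eta}h^2=CN^{-2\eta}\le1$. So the truncation in $S_i(\theta,\theta')$ has no effect. As $r(\theta,\theta')^2\le4C_0\lambda$, the second inequality in (\ref{E2}) gives
\begin{equation}\label{diam}
H_{2N}(\theta,\theta')^2\le C\lambda .
\end{equation}

\medskip
\noindent\emph{Step 3: a small net in each cell.} Let $Q$ be a cell that meets $T$, and fix $\theta^{(0)}\in T\cap Q$. Let $v(\theta)\in\R^D$ be the vector of the monomials in $\theta-\theta^{(0)}$ of degrees $1$ to $s-1$. Its length $D$ depends only on $k$ and $s$. By Taylor's formula, there are linear maps $\mathcal A_t:\R^D\to L^2(\mu)$ such that
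\begin{equation}\label{taylor}
\big\|\psi_t(\theta)-\psi_t(\theta^{(0)})-\mathcal A_tv(\theta)\big\|_{L^2(\mu)}\le CW_th^s,\qquad\theta\in Q .
\end{equation}
Among the bases of the span of $v(T\cap Q)$ made of elements of $v(T\cap Q)$, choose one, $v(\theta^{(1)}),\dots,v(\theta^{(D')})$, whose determinant has maximal absolute value (Auerbach's construction). By Cramer's rule,
\[
v(\theta)=\sum_{j=1}^{D'}c_j(\theta)v(\theta^{(j)})\quad\text{with }|c_j(\theta)|\le1,\qquad\theta\in T\cap Q .
\]
Cover $[-1,1]^{D'}$ by cubes of side $\lambda^{-2}$. This gives a deterministic set $T_Q\subset T\cap Q$ of at most $C\lambda^{2D}$ points, such that each $\theta\in T\cap Q$ has a representative $\theta'\in T_Q$ with $\max_j|c_j(\theta)-c_j(\theta')|\le\lambda^{-2}$.

Apply (\ref{taylor}) at $\theta$, $\theta'$ and the points $\theta^{(j)}$, and take $\ell^2$ norms over $t\le2N$. By (\ref{scales}), (\ref{E1}) and (\ref{diam}),
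\begin{equation}\label{close}
H_{2N}(\theta,\theta')\le\lambda^{-2}\sum_{j=1}^{D'}H_{2N}(\theta^{(j)},\theta^{(0)})+CN^{1/2+\eta}h^s\le C\lambda^{-3/2}.
\end{equation}

\medskip
\noindent\emph{Step 4: passing to the net.} For $\theta,\theta'\in\Gamma$, define the following functions of $y$:
\[
x_t=\frac{p_t(\theta,\cdot)}{p_t(\theta',\cdot)}-1,\qquad \bar x_t=\min(x_t,\lambda^{-2}),\qquad g_t=e^{\lambda\bar x_t}-1 .
\]
Since $\lambda\bar x_t\le1/\lambda\le1$, we have
\[
g_t\le\lambda\bar x_t+\lambda^2\bar x_t^2,\qquad |g_t|\le2\lambda|\bar x_t|,\qquad g_t\le2/\lambda .
\]
Also $|\bar x_t|\le3|\sqrt{1+x_t}-1|$ and $\bar x_t\le x_t$. Therefore
\[
\|\bar x_t\psi_t(\theta')\|_{L^2(\mu)}\le3d_t(\theta,\theta'),\qquad\int\bar x_t\,p_t(\theta',\cdot)\,d\mu\le0 .
\]
Put $e_t=\psi_t(\theta^*)-\psi_t(\theta')$, so that $p_t(\theta^*,\cdot)=p_t(\theta',\cdot)+2e_t\psi_t(\theta')+e_t^2$. Integrate $g_t$ against these three terms, using the three bounds on $g_t$ in turn:
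\[
\E_{t-1}g_t(Y_t)\le u_t:=9\lambda^2d_t(\theta,\theta')^2+12\lambda\,d_t(\theta,\theta')\,d_t(\theta',\theta^*)+\frac2\lambda\,d_t(\theta',\theta^*)^2 .
\]
So $\exp\sum_{t\le n}(\lambda\bar x_t(Y_t)-u_t)$ is a supermartingale, and it is likely that
\begin{equation}\label{E4}
\sum_{t=1}^n\bar x_t(Y_t)\le C+\frac1\lambda\sum_{t=1}^nu_t\qquad\text{for all }n\ge1\text{ and }\theta,\theta'\in\Gamma .
\end{equation}

Now let $N\le n\le2N$, and let $\theta\in\Gamma$ satisfy $L_n(\theta)\ge0$. Then $\theta\in T$. Let $\theta'$ be its representative. By (\ref{E3}) and (\ref{close}), $H_n(\theta',\theta^*)\le C\lambda^{1/2}$. Together with (\ref{close}) and the Cauchy--Schwarz inequality, this gives $\sum_{t\le n}u_t\le C$. By (\ref{E1}), $|\varphi_t(\theta)-\varphi_t(\theta')|\le CN^\eta h\le CN^{-\eta}$, so $\bar x_t(Y_t)=x_t(Y_t)$ for $t\le n$. Thus (\ref{E4}) yields
\[
L_n(\theta)-L_n(\theta')=\sum_{t=1}^n\log\big(1+x_t(Y_t)\big)\le C .
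\]

Let $M_N$ be the number of cells that meet $T$. There are at most $C\lambda^{2D}M_N$ representatives, they are deterministic, and each $e^{L_n(\theta')}$ is a martingale. By Ville's inequality, it is likely that $L_n(\theta')\le\log(C\lambda^{2D}M_N)+\eta\lambda$ for all $n$ and all representatives $\theta'$. Finally, (\ref{E1}) gives $\Lambda_n(m)\le\max_\Gamma L_n+1$ for $n\le2N$. We conclude that, $a.s.$ for all large $N$,
\begin{equation}\label{cells}
\max_{N\le n\le2N}\Lambda_n(m)\le\log(1+M_N)+2\eta\log N .
\end{equation}

\medskip
\noindent\emph{Step 5: counting the cells.} We claim that
\begin{equation}\label{count}
M_N\le Ch^{-k}\ell^{-b/2}.
\end{equation}
This is clear for $b=0$, so let $b>0$. Let $\mathcal U$ be the union of the cells that meet $T$. We show that on most of $\mathcal U$ the likelihood ratio is bounded below at the earlier time $\ell$, and then apply Lemma \ref{lem_mix}.

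Comparing $\theta\in\mathcal U$ with a point of $T$ in its cell, we get
\begin{equation}\label{short}
\sup_{\theta\in\mathcal U}\E\min\big(1,H_\ell(\theta,\theta^*)^2\big)\le\frac{2C_0\lambda}{J}+C\ell h^2\,\E W_0^2\longrightarrow0 .
\end{equation}
Fix $\theta$, and write $d_t$ and $H_t$ for the distances between $\theta$ and $\theta^*$. Set $\omega_t=e^{(\varphi_t(\theta^*)-\varphi_t(\theta))/2}-1$. Then $\E_{t-1}\omega_t=-d_t^2/2$ and $\E_{t-1}\omega_t^2=d_t^2$. For $0<\varepsilon<1$, the indicators $\mathbf 1_{\{H_t\le\varepsilon\}}$ are predictable, so
\[
\E\sum_{t\le\ell}\omega_t^2\mathbf 1_{\{H_t\le\varepsilon\}}\le\varepsilon^2,\qquad
\E\Big|\sum_{t\le\ell}\omega_t\mathbf 1_{\{H_t\le\varepsilon\}}\Big|\le\varepsilon+\varepsilon^2/2 .
\]
If $\sum_{t\le\ell}\omega_t^2\le\frac14$ and $|\sum_{t\le\ell}\omega_t|\le\frac14$, then
\[
L_\ell(\theta)=2\sum_{t\le\ell}\log(1+\omega_t)\ge2\sum_{t\le\ell}(\omega_t-\omega_t^2)\ge-1 .
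\]
Markov's inequality therefore gives $P(L_\ell(\theta)<-1)\le P(H_\ell>\varepsilon)+10\varepsilon$. Since $\varepsilon$ is arbitrary, (\ref{short}) shows that $P(L_\ell(\theta)<-1)\to0$ uniformly on $\mathcal U$.

By Fubini's theorem and Markov's inequality, with probability tending to one, $L_\ell\ge-1$ on at least half of the volume of $\mathcal U$. In that case
\[
\int e^{L_\ell}d\pi_m\ge\frac{\mathrm{vol}(\mathcal U)}{2e}\ge cM_Nh^k .
\]
By Lemma \ref{lem_mix}, the left side is $O_P(\ell^{-b/2})$. The right side is deterministic, so (\ref{count}) follows.

Combining (\ref{cells}) and (\ref{count}), we obtain
\[
\limsup_{n\to\infty}\frac{\Lambda_n(m)}{\log n}\le\frac{k-b}{2}\Big(\frac1\sigma+\eta\Big)+2k\eta+2\eta\quad a.s.
\]
Letting $\eta\to0$ along a sequence proves (\ref{main2}).

\medskip

\noindent 2. By the proof of the second part of Theorem \ref{th1}, it is enough to find an auxiliary model satisfying \Ss, \Dg\ and (\ref{gain}).

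If $\sigma=1+\gamma$, apply Lemma \ref{lem_epi} with a sequence such that $\frac q{2\sigma}\log n_k-\kappa_{n_k}\ge C_k+k$.

Suppose that $\sigma=s$. Choose constants with
\[
\liminf_{n\to\infty}\kappa_n/\log n<c_0<c_1<c_2<q/(2s),
\]
and fix pairwise disjoint closed cubes $Q_k\subset[\frac12,1]^q$ with sides $\delta_k$. Given $n_k$, divide $Q_k$ into $\lceil n_k^{c_2/q}\rceil^q$ equal subcubes. In the $i$th subcube place a rescaled copy $\chi_{k,i}$ of a fixed smooth bump, supported in the interior of the subcube and equal to $1$ at its centre. Put $a_k=(2c_1\log n_k/n_k)^{1/2}$. Then
\[
a_k\|\chi_{k,i}\|_{C^s}\le C\delta_k^{-s}\,n_k^{c_2s/q-1/2}\sqrt{\log n_k}.
\]
Since $c_2s/q<1/2$, we can choose an increasing sequence $(n_k)$ for which this bound is at most $2^{-k-1}$ and $\kappa_{n_k}\le c_0\log n_k$.

Let the $Y_t$ be i.i.d.\ with law $\mu$, the law of an array $y=(y_{k,i})$ of independent fair signs. Set
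\[
p_t(u,y)=\wh p_t(u,y)=1+\sum_{k,i}a_k\chi_{k,i}(u)\,y_{k,i}.
\]
The bumps have disjoint supports. So the series converges in $C^s$, uniformly in $y$, and $\frac12\le p_t\le\frac32$. This is an auxiliary model satisfying \Ss. It satisfies \Dg\ because $\psi_t$ is deterministic.

Write $n=n_k$ and $a=a_k$, and let $\Sigma_i$ be the sum of the signs of index $(k,i)$ in $Y_1,\dots,Y_n$. At the centre of the $i$th subcube,
\[
L_n\ge a\Sigma_i-na^2/2-na^3 .
\]
If $\Sigma_i\ge na$, the right side is at least $c_1\log n-o(1)$. By the moderate deviation form of the de Moivre--Laplace theorem (Feller (1968), Section VII.6),
\[
P(\Sigma_i\ge na)=P\big(\Sigma_i\ge\sqrt{2c_1n\log n}\big)=n^{-c_1+o(1)} .
\]
The $\Sigma_i$ are independent and there are at least $n^{c_2}$ of them. Hence $P(\Lambda_{n_k}^0\ge c_1\log n_k-1)\to1$. Since $c_1>c_0$, this gives (\ref{gain}) and completes the proof. \fin

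\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bardet, J.-M., Kamila, K. and Kengne, W. (2020). Consistent model selection criteria and goodness-of-fit test for common time series models. {\it Electron. J. Stat.} 14, 2009--2052.
\item Barron, A. R. (1985). {\it Logically smooth density estimation}. Ph.D. thesis, Stanford University.
\item Barron, A., Rissanen, J. and Yu, B. (1998). The minimum description length principle in coding and modeling. {\it IEEE Trans. Inform. Theory} 44, 2743--2760.
\item Berbee, H. C. P. (1979). {\it Random walks with stationary increments and renewal theory}. Mathematical Centre Tracts 112, Amsterdam.
\item Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. {\it Ann. Statist.} 27, 1178--1209.
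\item Dawid, A. P. (1992). Prequential analysis, stochastic complexity and Bayesian inference. In {\it Bayesian Statistics 4}, 109--125. Oxford University Press.
\item Diop, M. L. and Kengne, W. (2022). Inference and model selection in general causal time series with exogenous covariates. {\it Electron. J. Stat.} 16, 116--157.
\item Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. {\it Stochastic Process. Appl.} 118, 1997--2013.
\item Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. {\it J. R. Stat. Soc. B} 79, 323--380.
\item Durrett, R. (2019). {\it Probability: Theory and Examples}, 5th ed. Cambridge University Press.
\item Feller, W. (1968). {\it An Introduction to Probability Theory and Its Applications}, Vol. I, 3rd ed. Wiley.
\item Fuh, C.-D. and Pang, T. (2026). Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
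\item Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. {\it IEEE Trans. Inform. Theory} 49, 964--980.
\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. {\it IEEE Trans. Inform. Theory} 59, 1115--1128.
\item Hannan, E. J. (1980). The estimation of the order of an ARMA process. {\it Ann. Statist.} 8, 1071--1081.
\item Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. {\it J. R. Stat. Soc. B} 41, 190--195.
\item Kengne, W. (2022). Some asymptotic results for time series model selection. arXiv:2201.13273.
\item Keribin, C. (2000). Consistent estimation of the order of mixture models. {\it Sankhy\=a A} 62, 49--66.
\item Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\item Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.
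\item Rissanen, J. (1986). Stochastic complexity and modeling. {\it Ann. Statist.} 14, 1080--1100.
\item Schwarz, G. (1978). Estimating the dimension of a model. {\it Ann. Statist.} 6, 461--464.
\item Watanabe, S. (2009). {\it Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Yomdin, Y. (1987). Volume growth and entropy. {\it Israel J. Math.} 57, 285--300.
\end{list}

\end{document}
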